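# AGNOSTIC TOPRANKING: THE EXACT PRICE OF SEEING ONLY SUBSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In topranking, one learns to predict the best of $m$ elements from the winners of random subsets of size $n$. This paper asks how close a learner can come to the error of the best hypothesis in a class $\mathcal H$ when no hypothesis is perfect. We determine the optimal approximation factor for all $2\le n\le m-2$. For learners that select a hypothesis it is $1+\frac{m-n}{m-2}$. For unrestricted learners it is $2-\frac2m$ if $n=2$, and $1+\frac{m-n}{2(m-2)}$ if $n\ge3$. The amount of data needed jumps at the factor 2. For $n\geq 3$ and large $m/n$, each factor above 2 takes $\Theta((m/n)^2\ln|\mathcal H|/\epsilon)$ tasks, whereas each factor strictly between $3/2$ and $2$ takes $\Theta((m/n)^3\ln|\mathcal H|/\epsilon)$.

*Index Terms*— Ranking, agnostic learning, partial feedback, approximation factor.

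## 1. INTRODUCTION

A customer who inspects part of a catalogue and buys the best product in that part says little about the best product overall. Pelckmans and Suykens [1] proposed to learn the overall best from such records, and called the problem *topranking*. Their sample size bounds assume that some hypothesis reproduces all observed choices. This fails as soon as customers with the same description have different tastes. Suppose instead that the best available recommender is wrong for one customer in ten. What error can be guaranteed from the records?

We use the following model. Let $S=\{1,\dots,m\}$ and $2\le n\le m-2$. A **task** is a context $x\in X$ together with a ranking $\pi$ of $S$, drawn from an arbitrary unknown law. For each of $L$ independent tasks the learner sees $(S_l,r_l,x_l)$. Here $S_l$ is a uniform $n$-subset of $S$, independent of the task, and $r_l$ is its best element under $\pi_l$. A predictor $g$ maps contexts to distributions on $S$. Its risk $R(g)$ is the probability that an element drawn from $g(x)$ is not the first element of $\pi$.

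For a finite class $\mathcal H$ of maps $X\to S$, let $R^*=\min_{h\in\mathcal H}R(h)$. A factor $C$ is *attainable* if, for every finite $\mathcal H$ and all $\epsilon,\delta>0$, some learner with some sample size ensures
$$R(g)\le C R^*+\epsilon \tag{1}$$
with probability at least $1-\delta$, under every law. A learner is *proper* if it returns a member of $\mathcal H$. We find the smallest attainable factor for proper and for unrestricted learners (Theorem 1), and locate a jump in the sample complexity (Theorem 2). To our knowledge these questions have not been studied. The closest settings are the following.

1. **Topranking.** For the agnostic case, [1] gives a soft margin machine and a bound in terms of the error made on subsets. That error can be large even if $R^*=0$, and minimizing it gives no finite factor (Section 4). We use the model of [1] but none of its bounds.

2. **Voting with Incomplete Ballots.** Without contexts, the best prediction is the plurality winner. Halpern, Hossain and Tucker-Foltz [2] showed that rankings of proper subsets do not determine it, which excludes the factor 1. Our lower bounds borrow their device of keeping the competing elements adjacent. Bentert and Skowron [3] approximate scoring rules from incomplete ballots, with guarantees on the score instead of the error.

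3. **Random Utility Models.** Chierichetti et al. [4] showed that choices from subsets of all sizes up to $\Theta(\sqrt m)$ are necessary and sufficient to recover all choice probabilities to a small constant error. Saha and Gopalan [5] identify the best element under independent noise. We assume nothing about the noise and use a single subset size, which may be as small as 2 or 3.

4. **Contextual Dueling Bandits.** The von Neumann winner of Dudík et al. [6] is a mixture of hypotheses that beats each hypothesis at least as often as it loses to it. The best hypothesis is beaten with probability at most $R^*$, so this mixture has risk at most $2R^*$. For $n=2$ the factor 2 is thus implicit in [6]. We show that mixtures cannot do much better when $m/n$ is large, while other predictors reach $3/2$ once $n\ge3$.

5. **Hypothesis Selection.** In density estimation the optimal factors are 3 for proper and 2 for improper learners [7, 8]. Our question is modelled on that of Bousquet, Kane and Moran [8], and our proper learner resembles the minimum distance estimate of Yatracos [7].

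6. **Partial Monitoring.** Our improper learner chooses its prediction and its estimates in one optimization problem. This is the idea of exploration by optimisation of Lattimore and Szepesvári [9]. We combine it with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz [10]. The new ingredient is Lemma 2, which makes the problem feasible at the optimal factor.

For the recommender above, with a catalogue much larger than the subsets, the answer is as follows. Selecting a hypothesis guarantees an error of about 20%, and combining hypotheses guarantees about 15%. In the worst case the improvement needs subsets of at least three products, and of order $m/n$ times more customers.

Throughout, $\Delta$ is the set of distributions on $S$, the letter $e$ with a subscript denotes a unit vector, $I(\cdot)$ is the indicator, and $t(K)=\sum_{i\in K}t_i$. For $k\le n$ put
$$q_k=\binom nk\Big/\binom mk,\qquad \theta_k=\frac{m-n}{m-k},\qquad \theta=\theta_2,\qquad \kappa=1-\theta .$$
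Thus $q_k$ is the probability that $S_l$ contains $k$ given elements. Finally,
$$\gamma=\begin{cases}1-2/m & \text{if } n=2,\\ \theta/2&\text{if } n\ge3,\end{cases}\qquad\quad \phi(s)=s-\gamma(1-s).$$
Section 2 describes the learners, Section 3 proves the upper and lower bounds, and Section 4 gives an example.

## 2. TWO MACHINES FOR AGNOSTIC TOPRANKING

**Selection.** The first machine counts how often the prediction of a hypothesis loses while the prediction of a rival is also on offer. For $h,h'\in\mathcal H$ let $K_l=\{h(x_l),h'(x_l)\}$, a set of one or two elements, and put
$$\hat B(h,h')=\frac1L\sum_{l=1}^L\frac{I(K_l\subseteq S_l,\ r_l\ne h(x_l))}{q_{|K_l|}} .$$
The machine returns
$$\hat h\in\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}\hat B(h,h'). \tag{2}$$

**Aggregation.** The second machine also uses triples. Let $\mathcal K$ be the family of sets $K\subseteq S$ with $2\le|K|\le\min(n,3)$, and let $q=q_{\min(n,3)}$. A subset $A$ with winner $r$ is encoded as the vector $z=z(A,r)$ with coordinates
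$$z_0=1,\qquad z_{i,K}=\frac{I(K\subseteq A,\ r=i)}{q_{|K|}}\quad(i\in K\in\mathcal K).$$
Let $Q$ be the polytope of pairs $(t,c)$ with $t\in\Delta$, $c_0=1$ and
$$c_{i,K}\ge t_i,\qquad \sum_{j\in K}c_{j,K}\le t(K)+\theta_{|K|}(1-t(K))\qquad(i\in K\in\mathcal K). \tag{3}$$
One should read $t$ as the law of the first element and $c$ as the mean of $z$. All coordinates of $c$ lie in $[0,1]$.

Given $w\in\Delta$, we look for $p\in\Delta$ and vectors $\lambda^1,\dots,\lambda^m$ with $\|\lambda^i\|_1\le20$ such that, with $\bar\lambda=\sum_jw_j\lambda^j$,
$$\phi(t_i)-p^Tt\le(\lambda^i-\bar\lambda)^Tc\qquad\forall i\in S,\ \forall (t,c)\in Q. \tag{4}$$
The left side equals $(1-p^Tt)-(1+\gamma)(1-t_i)$, the error of $p$ minus $1+\gamma$ times the error of $i$. Dualizing the maximum over $Q$ turns (4) into a linear program of size polynomial in $m$. Lemma 3 shows that it is feasible. Fix a solution for every $w$, and call its first component $p(w)$. For a parameter $\rho\in(0,1]$ put
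$$v^i(w)=\lambda^i-\bar\lambda+\frac\rho2\sum_{j\ne i}w_j\left(e_{i,\{i,j\}}-e_{j,\{i,j\}}\right).$$
Using antisymmetry and $\lambda^i-\bar\lambda=\sum_{j\ne i}w_j(\lambda^i-\lambda^j)$, we get
$$\sum_iw_iv^i(w)=0,\qquad\|v^i(w)\|_1\le41(1-w_i). \tag{5}$$

The machine keeps a distribution $W_l$ on $\mathcal H$, with $W_1$ uniform. Let $w_l(x)\in\Delta$ be the law of $h(x)$ for $h\sim W_l$. With $\eta=\rho q/7000$, the update is
$$W_{l+1}(h)=W_l(h)\left(1+\eta\, z(S_l,r_l)^Tv^{h(x_l)}(w_l(x_l))\right). \tag{6}$$
By (5), the total weight stays 1 and each multiplier lies in $[1/2,3/2]$. The output is
$$\hat g=\frac1L\sum_{l=1}^Lg_l,\qquad g_l(x)=p(w_l(x)). \tag{7}$$

## 3. PROBABILISTIC GUARANTEES AND THEIR LIMITS

Both machines rest on one observation.

**Lemma 1 (The Hidden First Element)** *Fix a ranking with first element $i^*$ and a set $K$ with $1\le |K|\le n$. Let $A$ be a uniform $n$-subset with winner $r$. Conditionally on $K\subseteq A$, we have $r=i^*$ if $i^*\in K$, and $r\in K$ with probability at most $\theta_{|K|}$ otherwise. In particular $(e_{i^*},Ez)\in Q$.*

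*Proof:* The element $i^*$ wins whenever it is offered. If $i^*\notin K$, it is left out with conditional probability $(m-n)/(m-|K|)$. The last claim follows from $Ez_{i,K}=Pr(r=i\mid K\subseteq A)$. □

**Proposition 1 (A PAC Bound for Selection)** *For $\rho\in(0,1]$, with probability at least $1-\delta$,*
$$R(\hat h)\le(1+\theta+\rho)R^*+\frac{9\ln(2|\mathcal H|^2/\delta)}{\rho\, q_2L}.$$

*Proof:* Let $B=E\hat B$. We claim that
$$R(h)-\theta R(h')\le B(h,h')\le R(h). \tag{8}$$
Condition on a task. The corresponding summand of $\hat B$ has mean 0 if $h$ is right, and mean 1 if $h$ is wrong and $h'$ is right. If both are wrong, its mean lies in $[1-\theta,1]$, by Lemma 1 and $\theta_1\le\theta$. This proves (8).

The summands lie in $[0,1/q_2]$, so their variance is at most $B/q_2$. Put $\Lambda=\ln(2|\mathcal H|^2/\delta)/(q_2L)$ and $s=\rho/3$. By Bernstein's inequality, with probability at least $1-\delta$ all pairs satisfy
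$$|\hat B-B|\le\sqrt{2B\Lambda}+\Lambda\le sB+\Lambda/s .$$
Let $h^*$ have risk $R^*$. By (2) and (8),
$$\hat B(\hat h,h^*)\le\max_{h'}\hat B(h^*,h')\le(1+s)R^*+\Lambda/s.$$
Hence $B(\hat h,h^*)\le((1+s)R^*+2\Lambda/s)/(1-s)\le(1+\rho)R^*+9\Lambda/\rho$. The left inequality of (8) finishes the proof. □

The next lemma is the main step. It gives one lottery that is within the factor $1+\gamma$ of every element, under every population consistent with given choice statistics. Its sensitivity to errors in the statistics does not depend on $m$ or $n$.

**Lemma 2 (A Lottery for All Consistent Populations)** *For every $(\bar t,\bar c)\in Q$ there is $p\in\Delta$ such that*
$$\phi(t_i)-p^Tt\le10\,\|c-\bar c\|_\infty\qquad\forall i\in S,\ \forall(t,c)\in Q.$$

*Proof:* Let $u_i=\min_{K\ni i}\bar c_{i,K}$, and relabel so that $u_1\ge u_2\ge\dots\ge u_m$. The lottery will depend only on $u$. Take $(t,c)\in Q$ and write $\xi=\|c-\bar c\|_\infty$. By (3), for all $i\in S$ and $K\in\mathcal K$,
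$$t_i\le u_i+\xi,\qquad u(K)\le1,\qquad u(K)\le t(K)+\theta_{|K|}(1-t(K))+|K|\xi. \tag{9}$$
The function $\phi$ is increasing, with slope $1+\gamma\le2$.

*The case $n=2$.* Here $\phi(1/2)=1/m$, so the uniform lottery works if $u_1\le1/2$. Otherwise write $u_1=1/2+s$ and put
$$\omega=\frac{(1+\gamma)s}{u_1-1/m}=\frac{\phi(u_1)-1/m}{u_1-1/m}\in[0,1].$$
Let $p$ choose element 1 with probability $\omega$, and a uniform element otherwise. Then $p^Tt=1/m+\omega(t_1-1/m)$.

As a function of $t_1$, the difference $\phi(t_1)-p^Tt$ has slope in $[0,2]$ and vanishes at $u_1$. It is therefore at most $2\xi$. For $i\ne1$ we have $u_i\le1/2-s$, so $\phi(t_i)\le1/m-(1+\gamma)s+2\xi$. Since $m\ge4$ gives $mu_1-1\ge1$, we also have $p^Tt\ge1/m-\omega/m\ge1/m-(1+\gamma)s$. This settles $n=2$.

From now on $n\ge3$, so $\gamma=\theta/2$. Put $y=u_3$ and $f=\phi(y)$.

*Case A: $f\le0$ or $u_1+u_2\ge\theta+\kappa y$.* We use only two elements. Put
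$$b=\min\Big\{1,\frac{(1+\theta)(u_1-u_2)}{\theta}\Big\},\qquad D=\frac{\theta b}{1+\theta},\qquad p_1=\frac{1+b}2,\quad p_2=\frac{1-b}2 .$$
Then $0\le D\le\min\{\theta,1/2,u_1-u_2\}$, and $D=u_1-u_2$ unless $p_2=0$. Moreover
$$p_2(\theta+D)\le\gamma(1-D),\qquad p_1(\theta-D)\le\gamma(1+D), \tag{10}$$
the slack being $\gamma b^2/(1+\theta)$ in both. Define $G(s_1,s_2)=\theta+\kappa(s_1+s_2)-u_1-u_2$. By (9), $G(t_1,t_2)\ge-2\xi$.

Consider $i=1$. If $p_2=0$, then $p^Tt=t_1\ge\phi(t_1)$. Otherwise $D=u_1-u_2$, and
$$(\theta+D)(1-t_1)-(1-D)(t_1-t_2)=G(t_1,t_2)+2(u_1-t_1)+(\theta-D)t_2\ge-4\xi .$$
Multiply by $p_2/(1-D)\le1$ and use (10). This gives $p^Tt=t_1-p_2(t_1-t_2)\ge\phi(t_1)-4\xi$.

Consider $i=2$. For all real $s_1$ and $s_2\le1$,
$$(\theta-D)(1-s_2)-(1+D)(s_2-s_1)\ge G(s_1,s_2)+2(u_2-s_2)+(\theta+D)s_1, \tag{11}$$
since the two sides differ by $u_1-u_2-D$. If the right side is at least $-(1+D)\zeta$ for some $\zeta\geq0$, then (10) gives
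$$p_1s_1+p_2s_2=s_2-p_1(s_2-s_1)\ge\phi(s_2)-\zeta. \tag{12}$$
For $(s_1,s_2)=(t_1,t_2)$ we may take $\zeta=4\xi$, so $p^Tt\ge\phi(t_2)-4\xi$.

Consider $i\ge3$. As $\phi(t_i)\le f+2\xi$, it suffices to prove $p^Tt\ge f-8\xi$. This is clear if $f\le0$, and follows from the case $i=2$ if $t_2\ge y$. So assume $f>0$, $t_2<y$ and $u_1+u_2\ge\theta+\kappa y$.

From $u_1+u_2+y\le1$ we get $(1+\kappa)y\le\kappa$. From $f>0$ we get $y>(1-\kappa)/(3-\kappa)$. Together these force $\kappa>1/3$, so $G(t_1,t_2)\ge-2\xi$ implies $t_1+t_2-y\ge-6\xi$. At $(s_1,s_2)=(t_1+t_2-y,\,y)$, the right side of (11) is therefore at least $-2\xi-6(\theta+D)\xi$, and (12) holds with $\zeta=8\xi$. Hence
$$p^Tt=p_1s_1+p_2s_2+(p_1-p_2)(y-t_2)\ge f-8\xi .$$

*Case B: $f>0$ and $u_1+u_2<\theta+\kappa y$.* Now $y>0$, and we write $u_1+u_2=(2+s)y$ with $s\ge0$. Let $K=\{1,2,3\}$. Since $2f=(2+\theta)y-\theta$,
$$0<2f<(1-s)y,\qquad u(K)-\theta=(s+\kappa)y+2f .$$
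In particular $s<1$, and
$$\omega:=\frac f{u(K)-\theta}\le\frac{1-s}{2(1+\kappa)}\le\frac12 .$$
Let the vector $a$ equal $\kappa$ on $K$ and $\theta/(m-3)$ off $K$. Its entries sum to $1+2\kappa$. Since $\theta_3=\theta+\theta/(m-3)$, the last inequality of (9) reads $a^Tt\ge u(K)-\theta-3\xi$. Hence $\omega a^Tt\ge f-\frac32\xi$.

Define $p'=\omega a+d$, where $d_i=(1+\gamma)(1-y/u_i)$ for $i=1,2$, and $d_i=0$ otherwise. For every $i$,
$$\phi(t_i)-d_it_i=(1+\gamma)\frac{y}{\max(y,u_i)}\,t_i-\gamma\le f+\tfrac32\xi .$$
So $\phi(t_i)-p'^Tt\le3\xi$, and any $p\in\Delta$ with $p\ge p'$ will do.

It remains to show that $p'$ has mass at most 1. Using $1+2\kappa\le(1+\kappa)^2$ and $1/u_1+1/u_2\ge4/(u_1+u_2)$, the mass is at most
$$\frac{(1-s)(1+\kappa)}2+\frac{(3-\kappa)s}{2+s}.$$
This is affine in $\kappa\in[0,1]$. At $\kappa=0$ it equals $1-(1-s)\big(\frac2{2+s}-\frac12\big)\le1$. At $\kappa=1$ it equals $1-s+\frac{2s}{2+s}\le1$. □

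A context may never be seen twice, so its statistics $\bar c$ cannot be estimated. A minimax argument removes the need to know them.

**Lemma 3 (Feasibility)** *Problem (4) has a solution for every $w\in\Delta$.*

*Proof:* Consider the game in which one player picks $(p,\lambda^1,\dots,\lambda^m)$, and the other picks an element $i$ and a vertex $(t,c)$ of $Q$. The first player pays the left side of (4) minus its right side. This is affine in the first player's choice, which ranges over a compact convex set. By the minimax theorem, it suffices to answer each mixed strategy of the second player at a cost of at most 0.

Let $\nu_i$ be the probability of $i$ under that strategy, and let $(t^i,c^i)\in Q$ be the conditional mean of $(t,c)$ given $i$ (arbitrary if $\nu_i=0$). Put $(\bar t,\bar c)=\sum_i\nu_i(t^i,c^i)\in Q$. The cost is
$$\sum_i\nu_i\left(\phi(t^i_i)-p^Tt^i\right)-\sum_i(\lambda^i)^T(\nu_ic^i-w_i\bar c).$$
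With $p$ from Lemma 2, the first sum is at most $10\sum_i\nu_i\|c^i-\bar c\|_\infty$. With the best $\lambda^i$, the second sum is $20\sum_i\|\nu_ic^i-w_i\bar c\|_\infty$. Coordinate 0 shows that $|\nu_i-w_i|\le\|\nu_ic^i-w_i\bar c\|_\infty$. Therefore
$$\nu_i\|c^i-\bar c\|_\infty\le\|\nu_ic^i-w_i\bar c\|_\infty+|w_i-\nu_i|\le2\|\nu_ic^i-w_i\bar c\|_\infty ,$$
and the cost is at most 0. □

**Proposition 2 (A PAC Bound for Aggregation)** *With probability at least $1-\delta$, the predictor (7) satisfies*
$$R(\hat g)\le(1+\gamma+\rho)R^*+\frac{7000\ln(|\mathcal H|/\delta)}{\rho\, qL}.$$

*Proof:* Let $h^*$ have risk $R^*$, and let $1+\eta Z_l$ be its multiplier in (6). Condition on the earlier observations and on the task $(x_l,\pi_l)$. Write $i=h^*(x_l)$ and $w=w_l(x_l)$. Let $t$ be the unit vector of the first element of $\pi_l$, and let $c=Ez$. By Lemma 1, (4) applies to $(t,c)$.

The difference $c_{i,\{i,j\}}-c_{j,\{i,j\}}$ equals 1 if $t_i=1$, and is always at least $-1$. Hence
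$$\begin{aligned}EZ_l&\ge\phi(t_i)-p(w)^Tt+\tfrac\rho2\big((1-w_i)-2(1-t_i)\big)\\&=(1-p(w)^Tt)-(1+\gamma+\rho)(1-t_i)+\tfrac\rho2(1-w_i).\end{aligned}$$
Each coordinate of $z$ has second moment at most $1/q$. By (5) and Minkowski's inequality,
$$2\eta EZ_l^2\le2\eta\cdot41^2(1-w_i)^2/q\le\tfrac\rho2(1-w_i).$$
Now use $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$, and average over the task. With $D_l=R(g_l)-(1+\gamma+\rho)R^*$, which depends only on the earlier observations,
$$E\left[(1+\eta Z_l)^{-1}\mid\text{earlier observations}\right]\le1-\eta D_l\le \exp(-\eta D_l).$$
So $\prod_l\exp(\eta D_l)/(1+\eta Z_l)$ has mean at most 1, and it is at most $1/\delta$ with probability at least $1-\delta$. Also $\prod_l(1+\eta Z_l)=|\mathcal H|\,W_{L+1}(h^*)\le|\mathcal H|$. On that event $\eta\sum_lD_l\le\ln(|\mathcal H|/\delta)$, which is the claim because $R$ is affine. □

Both bounds extend to the linear hypotheses used in [1].

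**Corollary 1 (Linear Hypotheses)** *Let $\mathcal H$ consist of the maps $x\mapsto\arg\max_i w^T\varphi_{x,i}$ for $w\in\mathbb R^d$, with ties broken by index, and let $R^*$ be the infimum of their risks. Given $2L$ tasks, the guarantees of Propositions 1 and 2 can be met with the numerators replaced by $O(d\ln(Lm)+\ln(1/\delta))$.*

*Proof:* The predictions on $L$ contexts are determined by the signs of $L\binom m2$ linear forms in $w$, so there are at most $(Lm^2)^d$ prediction patterns. Keep one hypothesis for each pattern on the first $L$ contexts. Fix $h^\circ$ with $R(h^\circ)\le R^*+1/L$. By the double sampling bound [11], with probability at least $1-\delta/2$, every hypothesis that agrees with $h^\circ$ on these contexts differs from it on a set of probability $O((d\ln(Lm)+\ln(1/\delta))/L)$. Run either machine on the retained class and the other $L$ tasks. □

We turn to lower bounds. Let $2\le k\le m-n+1$, let $J=\{1,\dots,k\}$, and put
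$$\vartheta=1-\frac{n-2}{m-k},\qquad\beta=\frac1{1+\vartheta},\qquad\alpha=\vartheta\beta=1-\beta .$$
For $i\in J$, let $\mu_i$ be the law of the ranking
$$\begin{cases}i\succ J\setminus\{i\}\succ\text{the rest}&\text{with probability }\alpha,\\ o\succ J\setminus\{i\}\succ i\succ\text{the rest}&\text{with probability }\beta.\end{cases} \tag{13}$$
Here $o$ is uniform on $S\setminus J$, and each group is in uniformly random order. Under $\mu_i$, the element $i$ has risk $\beta$ and the other elements of $J$ have risk 1. Averaged over $i\in J$, no element comes first with probability above
$$\max\{\alpha/k,\ \beta/(m-k)\}. \tag{14}$$

**Lemma 4 (Two Elements of $J$ Reveal Nothing)** *If $|A|=n$ and $|A\cap J|\le2$, then the law of the winner of $A$ under $\mu_i$ does not depend on $i$.*

*Proof:* The elements of $A\setminus J$ are exchangeable, so it suffices to consider those of $A\cap J$. If there is just one, it wins with probability $\alpha+\beta Pr(o\notin A)$. If there are two, then $Pr(o\notin A)=\vartheta$. When one of them is $i$, it wins with probability $\alpha$, and the other wins with probability $\beta\vartheta=\alpha$. When neither is $i$, each wins with probability $(\alpha+\beta\vartheta)/2=\alpha$. □

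**Theorem 1 (The Optimal Factors)** *Let $2\le n\le m-2$. The smallest factor attainable by proper learners is $1+\frac{m-n}{m-2}$. The smallest factor attainable by unrestricted learners is*
$$2-\frac2m\quad\text{if }n=2,\qquad\qquad1+\frac{m-n}{2(m-2)}\quad\text{if }n\ge3 .$$

*Proof:* These factors are $1+\theta$ and $1+\gamma$. They are attained by Propositions 1 and 2 with $\rho=\min(1,\epsilon/2)$.

For the converse, suppose that $k$ laws produce identically distributed observations. If (1) is guaranteed with $\delta<1/k$, then some single output satisfies (1) under all $k$ laws. We apply this with one context and let $\epsilon\to0$.

Take $k=2$ in (13), so that $\vartheta=\theta$, and let $\mathcal H$ consist of the constants 1 and 2. By Lemma 4, $\mu_1$ and $\mu_2$ are indistinguishable, and $R^*=\beta$ under both. Each hypothesis has risk $1=(1+\theta)\beta$ under one of the two laws. This proves the proper bound. Since $m-n\ge2$, the maximum in (14) is $\alpha/2$. So every predictor has risk at least $1-\alpha/2=(1+\theta/2)\beta$ under one of the laws, which proves the unrestricted bound for $n\ge3$.

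For $n=2$, let $\mathcal H$ contain all constants and use $m$ laws. The $i$-th law places $i$ first or last with equal probability, and orders the other elements uniformly. Every comparison is then a fair coin, and $R^*=1/2$. By symmetry, the risk of any predictor averages to $1-1/m$ over these laws. □

The indistinguishable laws agree on every subset of size $n$. The lower bounds therefore hold even for learners that choose their subsets.

The output (7) need not be a mixture of hypotheses, since $p(w)$ need not equal $w$. This freedom is necessary.

**Proposition 3 (Mixtures Do Not Suffice)** *A learner whose output is always of the form $g(x)=\sum_hW(h)e_{h(x)}$, with $W$ a distribution on $\mathcal H$, cannot attain a factor below $2-O(\sqrt{n/m})$.*

*Proof:* Let $\mu$ place element 1 second. Let $\mu'$ place it first with probability $\theta_1$, and last otherwise. Both order the other elements uniformly. Under either law, element 1 wins each $n$-subset containing it with probability $\theta_1$, so the two laws are indistinguishable.

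Take $k=\lceil\sqrt{m/n}\,\rceil$ equally likely contexts. Let $h_j$ predict 2 in context $j$ and 1 elsewhere. The $i$-th task law uses $\mu$ in context $i$ and $\mu'$ elsewhere. Since $1-\theta_1\le n/m$, under this law $R(h_i)\le1/k+n/m$, while $R(h_j)\ge(2-n/m)/k$ for $j\ne i$. Every mixture gives weight at most $1/k$ to some $h_i$. As in Theorem 1, the factor is therefore at least
$$\frac{(1-1/k)(2-n/m)}{1+kn/m}=2-O(\sqrt{n/m}).\qquad\square$$

Proposition 2 pays $1/q_3$ where Proposition 1 pays $1/q_2$. Every learner that improves on the factor 2 by a constant must do the same. Let $L(C,N,\epsilon)$ be the least sample size at which every class of at most $N$ hypotheses has a learner satisfying (1) with $\delta=1/4$.

**Theorem 2 (The Jump at Factor Two)** *Fix $C>3/2$ with $C\ne2$. There is $k=k(C)$ such that, for all $n\ge3$, $m\ge kn$, $N\ge k$ and $\epsilon\le1/k$,*
$$L(C,N,\epsilon)=\begin{cases}\Theta\left((m/n)^2\ln N/\epsilon\right)&\text{if }C>2,\\ \Theta\left((m/n)^3\ln N/\epsilon\right)&\text{if }C<2.\end{cases}$$
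*The implied constants depend only on $C$.*

*Proof:* Let $s=2$ if $C>2$, and $s=3$ if $C<2$. Then $\frac29(n/m)^s\le q_s\le(n/m)^s$. The upper bounds follow from Proposition 1 with $\rho=\min(1,C-2)$ and from Proposition 2 with $\rho=C-3/2$.

For the lower bounds, put $\tau=2-C$ if $C<2$, and $\tau=1$ if $C>2$. Let $k=\lceil32/\tau\rceil$. If $C<2$, use the laws (13). Since $1-\vartheta\le1/k\le\tau/2$,
$$C\beta\le\frac{2-\tau}{2-\tau/2}\le1-\frac\tau4 .$$
If $C>2$, use (13) with $\alpha=1$ and $\beta=0$ instead, so that again $C\beta\le1-\tau/4$. In both cases, the winner of a subset with fewer than $s$ elements of $J$ has the same law under all $\mu_i$, and (14) is at most $1/k$.

Take $d=\lfloor\log_kN\rfloor$ contexts, each of probability $M/d$, where $M=8\epsilon/\tau\le1$. Let $\mathcal H$ contain all $k^d$ maps from these contexts to $J$. Put the remaining probability on one more context, where all hypotheses are always right. Draw $\sigma$ uniformly from $J^d$, and use $\mu_{\sigma_j}$ in context $j$. Then $R^*=M\beta$.

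Let $V$ be the probability that the learner's output predicts correctly, averaged over the $d$ contexts. Its risk is at least $M(1-V)$, so (1) implies $V\ge\tau/4-\epsilon/M=\tau/8$. A successful learner therefore has $EV\ge3\tau/32$.

Call context $j$ *exposed* if it is observed with a subset containing at least $s$ elements of $J$. This has probability at most $L(M/d)k^sq_s$. If $j$ is not exposed, the posterior of $\sigma_j$ is uniform, and the expected success in context $j$ is at most $1/k\le\tau/32$. Hence $EV\le\tau/32+L(M/d)k^sq_s$, which gives
$$L\ge\frac{\tau^2d}{128\,k^sq_s\,\epsilon}.$$
Finally $d\ge\ln N/(2\ln k)$. □

## 4. ILLUSTRATION

We first show why the machines do not minimize the error on subsets, written $R^n$ in [1]. Suppose every customer has the ranking $1\succ2\succ\dots\succ m$. Let the scoring function $f$ keep 1 on top and reverse the other elements, and let $f'$ only exchange 1 and 2. Then
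$$R(f)=0,\quad R^n(f)=1-n/m,\qquad\qquad R(f')=1,\quad R^n(f')=q_2 .$$
For $n\le m/2$ the subset error prefers $f'$, which is always wrong, to $f$, which is always right. The function $f'$ also shows that a reduction $R\le n_SR^n$ requires $n_S\ge1/q_2$. The value of $n_S$ displayed in Lemma 1 of [1] is therefore too small in general.

The table evaluates our formulas for a catalogue of $m=100$ products, the size used in [1].

| $n$ | proper factor | unrestricted factor | $1/q_2$ | $1/q_3$ |
|---|---|---|---|---|
| 2 | 2.000 | 1.980 | 4950 | – |
| 3 | 1.990 | 1.495 | 1650 | 161700 |
| 10 | 1.918 | 1.459 | 110 | 1347.5 |
| 50 | 1.510 | 1.255 | 4.04 | 8.25 |

Showing a third product lowers the unrestricted factor by almost $1/2$. Going from three products to ten changes it very little, but divides $1/q_3$ by 120.

## 5. DISCUSSION

Winners of small subsets do not determine the risk of a hypothesis, yet they allow one to compete with the best hypothesis up to a small factor, which we have found exactly. For $3\le n\le m-2$, aggregation halves the excess factor incurred by selection. It needs only the statistics of pairs and triples, however large $n$ is. The rarity of a given triple in a random subset explains the cubic sample complexity below the factor 2.

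Some questions remain. We have not determined the unrestricted factor for $n=m-1$, nor the exact sample complexity at $C=2$ or at the optimal factors themselves. Both machines enumerate the class, so Corollary 1 is a statistical result and gives no efficient algorithm in high dimension. It would also be interesting to know the optimal factors when the whole ranking of each subset is revealed.
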